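# Capital Accumulation with an Unknown Horizon: Uniform Loss Bounds for Concave Resource Models with Bounded Stock

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

An optimal plan for a capital stock, a fishery, or a reservoir depends on the planning horizon and on the discount factor. Often neither is known. Mendelssohn and Sobel (1980), cited below as MS, found the structure of optimal policies in a model that covers all three applications. This paper shows that, when the stock is bounded and utility and growth are concave, one policy with that structure can serve for all horizons at once. The bounds on its loss do not involve the growth function or the distribution of the shocks.

Let $x_t\in X=[0,b]$, where $0<b<\infty$, be the stock in period $t$. An amount $y_t\in[0,x_t]$ is reinvested, the rest is consumed, and utility $G(x_t,y_t)$ is received. The next stock is

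$$x_{t+1}=s(y_t,D_t), \tag{1.1}$$

where $D_1,D_2,\ldots$ are independent copies of a random variable $D$. A *policy* $Z$ chooses each $y_t$ measurably from the past and may randomize. A *stationary policy* sets $y_t=a(x_t)$ for a Borel function $a$. For $x_1=x$, define

$$V_n(Z,x)=E\sum_{t=1}^nG(x_t,y_t),\qquad f_n(x)=\sup_ZV_n(Z,x),\qquad R_n(Z,x)=f_n(x)-V_n(Z,x).$$

We call $R_n$ the *loss*. The *gain* of $Z$ is $\liminf_n V_n(Z,x)/n$. A policy is *gain optimal* if it maximizes the gain for every $x$.

Suppose for now that $G(x,y)=g(x-y)$, where $g$ is continuous, concave, and nondecreasing with $g(0)=0$, and that $s(\cdot,d)$ is continuous and concave. Theorem 4.3 of MS gives, for each horizon and discount factor, an optimal decision rule $A$ with

$$0\le A(x')-A(x)\le x'-x,\qquad x\le x'. \tag{1.2}$$

Our main result, Theorem 6.1, shows that if $s(\cdot,d)$ is also nondecreasing, then a single stationary policy $A$ satisfies both (1.2) and

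$$R_n(A,x)\le\min\Big\{\,b\,g'(0),\ \tfrac73\,n\,g(b/n)\Big\}\qquad\text{for all } n\ge1,\ x\in X. \tag{1.3}$$

The quantity $ng(b/n)$ is the utility of consuming one full stock, without renewal, over $n$ periods. It is $o(n)$, so $A$ is gain optimal. If $s(\cdot,d)$ is not monotone, we still obtain (1.2), gain optimality, and the bound $bg'(0)$ (Theorem 6.2).

We write $u\wedge v=\min(u,v)$ and $u^+=\max(u,0)$. Derivatives of concave functions are left derivatives, except that $g'(0)$ is a right derivative and may be infinite.

## 2. New Features of the Results

The results go beyond earlier work in four respects.

First, MS prove in their Theorem 7.1 that a gain-optimal policy satisfying (1.2) exists when the sets of states and actions are finite. They ask whether finiteness can be removed, and observe that a limit of discount-optimal policies need not be gain optimal in general. Theorems 4.1 and 4.2 give an affirmative answer on a compact interval with no further assumption. Example 7.2 gives a negative answer on the half line.

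Second, we assume no bound on relative values. Dutta (1991) shows that limits of discount-optimal policies are gain optimal under *value boundedness*, a bound on differences of discounted values that is uniform in the discount factor. Nishimura and Stachurski (2007) verify this condition by coupling. Schäl (1993) and Feinberg, Kasyanov, and Zadoianchuk (2012) use related conditions. Such conditions make the optimal gain independent of the initial state. Theorem 4.2 allows the gain to differ between any two states, as it does when $G(x,y)=x$ and $s(y,d)=y$. Its conclusion is nevertheless uniform in the initial state.

Third, and most important, (1.3) is explicit and the same for all technologies. Programs with bounded loss go back to the good programs of Gale (1967) and, under uncertainty, to Brock and Mirman (1973). The bounds in that theory depend on the technology. In Markov decision theory, the loss is bounded by the oscillation of a solution of the average-reward optimality equation (see Puterman (1994)). But no bounded solution exists if a zero stock stays at zero while a positive stock has positive gain, which is the usual situation in a fishery. We know of no earlier bound of the form (1.3). Theorem 7.1 shows that $bg'(0)$ is the best constant for every $g$, and that the second bound has the best order for power utilities.

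Fourth, Theorem 6.1 covers a class of utilities with stock-dependent harvesting costs, and Theorem 6.2 covers growth functions that decline at high stocks. Neither uses Inada conditions, strict concavity, interior solutions, or irreducibility.

Lemma 4.1 and Theorem 4.1 are essentially known and are proved for completeness. They rest on Topkis (1978) and MS. For monotonicity in the discount factor, see Danthine and Donaldson (1981), Amir, Mirman, and Perkins (1991), and Light (2021). Mixing two feasible programs, as in Lemma 6.1, is a standard device in concave growth theory. Step 2 of the proof of Theorem 6.2 is the vanishing-discount argument of Schäl (1993). The new ingredient is the truncation of marginal values in Section 5. Its use of integrated positive parts resembles the method of Kružkov (1970) for conservation laws.

Two questions remain open. We do not know the best constant to replace $7/3$, although it is at least $1$. We also obtain no rate when $g'(0)=\infty$ and $s(\cdot,d)$ is not monotone.

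## 3. Assumptions

Let $C=\{(x,y):0\le y\le x\le b\}$. Assumptions (3.1) and (3.2) hold throughout Sections 4–6. The others are invoked where needed.

(3.1) $G$ is continuous and concave on $C$, nondecreasing in $x$, and supermodular. The last property means that $G(x,y)-G(x,y')\le G(x',y)-G(x',y')$ whenever $y'\le y\le x\le x'$.

(3.2) $s$ is measurable, and each $s(\cdot,d)$ is a continuous concave map of $X$ into $X$.

(3.3) Each $s(\cdot,d)$ is nondecreasing.

(3.4) $G(x,x)=0$ for all $x$, and $G(x,x-c)$ is nondecreasing in $x\in[c,b]$ for each $c$.

(3.5) $G(x,y)=g(x-y)$, with $g(0)=0$.

When $X=[0,b]$, the hypotheses of Theorem 5.2(a) of MS imply (3.1)–(3.3). Those of their Theorem 4.3 are (3.1), (3.2), and (3.5), up to an additive constant in $g$.

Assumption (3.4) says that a zero harvest yields nothing, and that a given harvest is worth at least as much when taken from a larger stock. It is weaker than (3.5). For example, (3.1) and (3.4) hold for $p(x-y)-(x-y)^2/x$ with $p\ge1$. They also hold for $x^\gamma(x-y)^\beta$ with $\beta>0$, $\gamma\ge0$, and $\beta+\gamma\le1$.

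Under (3.4), define

$$g(c)=\max\{G(x,y):(x,y)\in C,\ x-y\le c\},\qquad \kappa(L)=\max_{0\le c\le b}\,[g(c)-Lc],$$

for $0\le c\le b$ and $0\le L<\infty$. This agrees with the notation in (3.5). The function $g$ is continuous, concave, and nondecreasing, and $g(0)=0$. Moreover,

$$G(x,y)\le\kappa(L)+L(x-y),\qquad \kappa(g'(c))+c\,g'(c)=g(c)\quad(0<c\le b). \tag{3.6}$$

Finally, $\kappa(L)\to0$ as $L\to\infty$, and $\kappa(g'(0))=0$ if $g'(0)<\infty$.

## 4. The Limiting Policy

For continuous functions $v$ and $w$ on $X$, let

$$Pv(y)=Ev(s(y,D)),\qquad Tw(x)=\max_{0\le y\le x}[G(x,y)+w(y)],$$

and let $a_w(x)$ be the smallest maximizer. If $w$ is concave, then $Tw$ is continuous, concave, and nondecreasing. If $v$ has these three properties, then $Pv$ is continuous and concave, and under (3.3) it is also nondecreasing.

For $0<\alpha\le1$, let $V_n^\alpha(Z,x)=E\sum_{t=1}^n\alpha^{t-1}G(x_t,y_t)$, and let $f_n^\alpha$ be its supremum over policies. Dynamic programming gives $f_0^\alpha=0$ and $f_n^\alpha=T(\alpha Pf_{n-1}^\alpha)$. If $\alpha<1$, then $f_n^\alpha$ converges uniformly to the infinite-horizon value $f^\alpha$, and $f^\alpha=T(\alpha Pf^\alpha)$. Let $A_n^\alpha$ and $A^\alpha$ be the smallest maximizers in these two equations, and put $A_n=A_n^1$.

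**LEMMA 4.1.** *Let $w$, $w_1$, and $w_2$ be continuous.*

(a) *$a_w$ is nondecreasing.*

(b) *If $w_2-w_1$ is nondecreasing, then $a_{w_1}\le a_{w_2}$ and $Tw_2-Tw_1$ is nondecreasing.*

(c) *If (3.5) holds and $w$ is concave, then $a_w$ satisfies (1.2).*

*Proof.* The action $a_w(x)$ is strictly better than every smaller action. This remains true when $x$ is increased, by supermodularity, and when a nondecreasing function is added to $w$. That proves (a) and the first part of (b).

For the second part, take $x<x'$, $y=a_{w_2}(x)$, and $y'=a_{w_1}(x')$. We need

$$Tw_2(x')+Tw_1(x)\ge G(x,y)+w_2(y)+G(x',y')+w_1(y').$$

If $y'\le y$, use $y$ in $Tw_2(x')$ and $y'$ in $Tw_1(x)$, and apply supermodularity. If $y'>y$, use $y'$ in $Tw_2(x')$ and $y$ in $Tw_1(x)$, and apply monotonicity of $w_2-w_1$.

For (c), note that $x-a_w(x)$ is the largest maximizer of $g(c)+w(x-c)$ on $[0,x]$. If $c'<c$, concavity makes $w(x-c)-w(x-c')$ nondecreasing in $x$. Hence the largest maximizer is nondecreasing in $x$. ∎

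**THEOREM 4.1.** *Under (3.3), the limits*

$$A(x)=\lim_{n\to\infty}A_n(x)=\lim_{\alpha\uparrow1}A^\alpha(x) \tag{4.1}$$

*exist, coincide, and are approached from below. The function $A$ is nondecreasing, and it satisfies (1.2) if (3.5) holds.*

*Proof.* Let $m\le n$ and $\alpha\le\beta\le1$. We show by induction on $m$ that $f_n^\beta-f_m^\alpha$ is nondecreasing. This is clear for $m=0$. For $m\ge1$, the inductive hypothesis and (3.3) show that

$$\beta Pf_{n-1}^\beta-\alpha Pf_{m-1}^\alpha=(\beta-\alpha)Pf_{n-1}^\beta+\alpha P(f_{n-1}^\beta-f_{m-1}^\alpha)$$

is nondecreasing. Lemma 4.1(b) completes the induction and gives $A_m^\alpha\le A_n^\beta$. Letting $n\to\infty$ with $\beta=\alpha<1$ shows that $f^\alpha-f_{m-1}^\alpha$ is nondecreasing. Hence $A_m^\alpha\le A^\alpha$.

When objective functions converge uniformly, limits of maximizers are maximizers. Since $A^\alpha$ and $A_n$ are smallest maximizers, $A_n^\alpha\uparrow A^\alpha$ as $n\to\infty$, and $A_n^\alpha\uparrow A_n$ as $\alpha\uparrow1$. Both limits in (4.1) therefore equal $\sup_{n,\,\alpha<1}A_n^\alpha(x)$. The remaining claims follow from Lemma 4.1. ∎

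In general $A$ need not be continuous, and we do not know that the convergence in (4.1) is uniform. The next lemma shows that the one-period cost of using $A$ tends to zero uniformly.

**LEMMA 4.2.** *Let $w_1,w_2,\ldots$ be continuous, concave, and nondecreasing. Suppose $a_{w_k}\le A$ and $a_{w_k}\to A$ pointwise. Then*

$$\sup_{x\in X}\,[Tw_k(x)-G(x,A(x))-w_k(A(x))]\to0.$$

*Proof.* Suppose not. Along a subsequence there are points $x_k\to x$ such that $u_k=a_{w_k}(x_k)\to u$, $v_k=A(x_k)\to v\ge u$, and

$$G(x_k,u_k)-G(x_k,v_k)-[w_k(v_k)-w_k(u_k)]\ge\delta>0. \tag{4.2}$$

The bracket is nonnegative and $G$ is continuous, so $u<v$.

Choose $u<u'<v'<v$, and fix $j$ so large that $A(x_j)>v'$. For all large $k$ we have $a_{w_k}(x_j)>v'$. The concave function $G(x_j,\cdot)+w_k$ is then nondecreasing on $[0,v']$. Also, $[u',v']\subset[u_k,v_k]$ for large $k$. Thus

$$\liminf_k\,[w_k(v_k)-w_k(u_k)]\ge\liminf_k\,[w_k(v')-w_k(u')]\ge G(x_j,u')-G(x_j,v').$$

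Let $j\to\infty$, and then let $u'\downarrow u$ and $v'\uparrow v$. The result contradicts (4.2). ∎

**THEOREM 4.2.** *Under (3.3), the policy (4.1) satisfies $\sup_xR_n(A,x)=o(n)$. In particular, it is gain optimal.*

*Proof.* Let $\varepsilon_k$ be the supremum in Lemma 4.2 for $w_k=Pf_{k-1}$. Then $\varepsilon_k\to0$. Since

$$R_n(A,x)=[f_n(x)-G(x,A(x))-Pf_{n-1}(A(x))]+ER_{n-1}\big(A,s(A(x),D)\big),$$

induction gives $R_n(A,x)\le\varepsilon_1+\cdots+\varepsilon_n$. ∎

## 5. Truncation of Marginal Values

This section assumes (3.4). Fix $L\ge0$ and write $\kappa=\kappa(L)$. We shall cap the marginal value of a stock $z$ at $Lb/z$. Under (3.3), the cap turns out to disturb the optimality equation by at most $\kappa$, whatever the discount factor.

A continuous concave function $w$ on $X$ is absolutely continuous. Define

$$Nw(x)=\int_0^x\Big(w'(z)-\frac{Lb}{z}\Big)^+dz,\qquad \widehat w=w-Nw.$$

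The derivative of $\widehat w$ is $w'(z)\wedge(Lb/z)$. Hence $\widehat w$ is continuous and concave, it is nondecreasing if $w$ is, and $N\widehat w=0$. Furthermore,

$$\widehat w(x)-\widehat w(\theta x)\le Lb\log(1/\theta),\qquad x\in X,\quad 0<\theta\le1. \tag{5.1}$$

The first lemma shows that the consumption decision adds at most $\kappa$ to the part removed by the cap.

**LEMMA 5.1.** *If $w$ is continuous and concave, then*

$$0\le NTw-Nw\le\kappa, \tag{5.2}$$

$$T\widehat w\le\widehat{Tw}+\kappa. \tag{5.3}$$

*Proof.* By (3.4) and concavity of $w$,

$$Tw(x)-w(x)=\max_{0\le c\le x}\,[G(x,x-c)+w(x-c)-w(x)]$$

is nondecreasing in $x$. Thus $(Tw)'\ge w'$ almost everywhere. Since $Lb/z\ge L$, it follows that

$$0\le\big((Tw)'-Lb/z\big)^+-(w'-Lb/z)^+\le\big((Tw)'-L\big)^+-(w'-L)^+. \tag{5.4}$$

For continuous concave $v$,

$$\int_0^b(v'-L)^+dz=\max_z\,[v(z)-Lz]-v(0).$$

Now $Tw(0)=w(0)$, and (3.6) gives $\max_z[Tw(z)-Lz]\le\kappa+\max_z[w(z)-Lz]$. The right side of (5.4) therefore has integral at most $\kappa$ over $X$. This proves (5.2).

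Because $w-\widehat w$ is nondecreasing, Lemma 4.1(b) gives $(T\widehat w)'\le(Tw)'$ almost everywhere. Hence

$$(T\widehat w)'\le\big[(Tw)'\wedge(Lb/z)\big]+\big((T\widehat w)'-Lb/z\big)^+.$$

Both $T\widehat w$ and $\widehat{Tw}$ equal $w(0)$ at zero, so integration yields $T\widehat w\le\widehat{Tw}+NT\widehat w$. Applying (5.2) to $\widehat w$ gives $NT\widehat w\le\kappa$. ∎

The second lemma shows that growth adds nothing to the part removed. Let

$$\bar s(y,d)=\max_{0\le z\le y}s(z,d),\qquad \bar Pv(y)=Ev(\bar s(y,D)).$$

Each $\bar s(\cdot,d)$ is continuous, concave, nondecreasing, and nonnegative. In particular,

$$\bar s(\theta y,d)\ge\theta\,\bar s(y,d),\qquad0\le\theta\le1. \tag{5.5}$$

Under (3.3), $\bar s=s$ and $\bar P=P$.

**LEMMA 5.2.** *If $v$ is continuous, concave, and nondecreasing, and $0<\alpha\le1$, then $\alpha\bar PNv-N(\alpha Pv)$ is nonnegative and nondecreasing.*

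*Proof.* Let $0<y<y'\le b$. For every $d$,

$$v(s(y',d))-v(s(y,d))\le v(\bar s(y',d))-v(\bar s(y,d)).$$

Indeed, the right side is nonnegative. The left side is positive only if $s(y',d)>s(y,d)$, and then concavity gives $\bar s(y,d)=s(y,d)$.

Put $w=\alpha Pv$ and $F=\alpha\bar PNv$. Substitute $v=\widehat v+Nv$ on the right side and apply (5.1) and (5.5) with $\theta=y/y'$. Taking expectations gives

$$w(y')-w(y)\le Lb\log(y'/y)+F(y')-F(y).$$

The function $F$ is nondecreasing, so $(w'(y)-Lb/y)^+\le F'(y)$ almost everywhere. The integral of $F'$ over an interval is at most the increment of $F$. Hence $F-Nw$ is nondecreasing. Its value at zero is $F(0)\ge0$. ∎

For $\alpha<1$, let

$$e^\alpha(x,y)=f^\alpha(x)-G(x,y)-\alpha Pf^\alpha(y).$$

This is the cost of choosing $y$ at $x$ in the discounted problem. It is nonnegative and vanishes at $y=A^\alpha(x)$.

**THEOREM 5.1.** *Assume (3.4). Let $0<\alpha<1$, $U=Nf^\alpha$, and $h=f^\alpha-U$. Then*

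$$|\bar PU-U|\le2\kappa. \tag{5.6}$$

*If either (3.3) holds or $\kappa=0$, then for all $(x,y)\in C$,*

$$-\kappa-e^\alpha(x,y)\le G(x,y)+\alpha Ph(y)-h(x)\le\kappa. \tag{5.7}$$

*Proof.* Put $w=\alpha Pf^\alpha$, so that $f^\alpha=Tw$. By (5.2), $0\le U-Nw\le\kappa$. By Lemma 5.2, the function $B=\alpha\bar PU-Nw$ is nonnegative and nondecreasing. Since $U$ is nondecreasing and $\bar s\le b$,

$$0\le B(y)\le B(b)\le\alpha U(b)-Nw(b)\le\kappa-(1-\alpha)U(b). \tag{5.8}$$

Thus $B$, $U-Nw$, and $(1-\alpha)\bar PU$ all take values in $[0,\kappa]$. The identity

$$\bar PU-U=B-(U-Nw)+(1-\alpha)\bar PU$$

now gives (5.6).

If $\kappa=0$, then (5.8) forces $U\equiv0$. So $\bar PU=PU$ under either of the additional hypotheses, and therefore $\alpha Ph=\widehat w-B$. By (5.3),

$$G(x,y)+\alpha Ph(y)\le T\widehat w(x)\le h(x)+\kappa.$$

For the other inequality, write

$$G(x,y)+\alpha Ph(y)-h(x)=-e^\alpha(x,y)+[U(x)-Nw(y)]-B(y).$$

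The bracket is nonnegative because $U(x)\ge U(y)\ge Nw(y)$. Also $B(y)\le\kappa$. ∎

## 6. Loss from Using a Stationary Policy

Summing (5.7) along two paths leaves a difference of two terminal values of $h$. That difference can be large when one stock is nearly exhausted. We control it by mixing the paths, so that (5.1) applies.

**LEMMA 6.1.** *Assume (3.4), and let $L\ge0$. Suppose either (3.3) holds or $\kappa(L)=0$. Let $0<\alpha<1$, and let $a$ be a stationary policy with $e^\alpha(x,a(x))\le\varepsilon$ on $X$. Then for every policy $Z$, every $n$ and $x$, and every $\theta\in(0,1)$,*

$$V_n^\alpha(Z,x)-V_n^\alpha(a,x)\le\frac{2n\kappa(L)+n\varepsilon+Lb\log(1/\theta)}{1-\theta}. \tag{6.1}$$

*Proof.* Run both policies from $x$ with the same shocks. Let $(x_t,y_t)$ be generated by $Z$, and let $\chi_t$ be the stock under $a$. Put

$$\tilde x_t=\theta\chi_t+(1-\theta)x_t,\qquad\tilde y_t=\theta a(\chi_t)+(1-\theta)y_t.$$

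Then $(\tilde x_t,\tilde y_t)\in C$, this pair is independent of $D_t$, and concavity gives $\tilde x_{t+1}\le s(\tilde y_t,D_t)$.

Let $h$ be as in Theorem 5.1 and write $\kappa=\kappa(L)$. Since $h$ is nondecreasing, the right inequality in (5.7) yields

$$EG(\tilde x_t,\tilde y_t)\le Eh(\tilde x_t)-\alpha Eh(\tilde x_{t+1})+\kappa.$$

Multiply by $\alpha^{t-1}$, sum, and use concavity of $G$:

$$\theta V_n^\alpha(a,x)+(1-\theta)V_n^\alpha(Z,x)\le h(x)-\alpha^nEh(\tilde x_{n+1})+n\kappa.$$

In the same way, the left inequality in (5.7) yields

$$V_n^\alpha(a,x)\ge h(x)-\alpha^nEh(\chi_{n+1})-n(\kappa+\varepsilon).$$

Finally, $\tilde x_{n+1}\ge\theta\chi_{n+1}$, so (5.1) gives $h(\chi_{n+1})-h(\tilde x_{n+1})\le Lb\log(1/\theta)$. Subtracting the last two displays proves (6.1). ∎

**THEOREM 6.1.** *Under (3.1)–(3.4), the stationary policy (4.1) satisfies*

$$R_n(A,x)\le\min\Big\{\,b\,g'(0),\ \tfrac73\,n\,g(b/n)\Big\}\qquad\text{for all } n\ge1,\ x\in X.$$

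*It is nondecreasing, and under (3.5) it satisfies (1.2).*

*Proof.* Apply Lemma 4.2 to $w_k=\alpha_kPf^{\alpha_k}$, where $\alpha_k\uparrow1$. It gives $\sup_xe^{\alpha_k}(x,A(x))\to0$. Take $a=A$ and $\alpha=\alpha_k$ in (6.1). Let $k\to\infty$ with $n$ fixed, and then take the supremum over $Z$. The result is

$$R_n(A,x)\le\frac{2n\kappa(L)+Lb\log(1/\theta)}{1-\theta},\qquad L\ge0,\quad0<\theta<1.$$

If $g'(0)<\infty$, take $L=g'(0)$ and let $\theta\uparrow1$. This gives the first bound.

For the second, take $L=g'(b/n)$ and $\theta=\exp(-2)$. By (3.6) the numerator equals $2ng(b/n)$, and $2/(1-\exp(-2))<7/3$. The last sentence of the theorem is part of Theorem 4.1. ∎

The policy $A$ can therefore be compared with a planner who is told a random horizon in advance.

**COROLLARY 6.1.** *Assume (3.1)–(3.4). Let $\tau\ge1$ be an integer-valued horizon, independent of the shocks, with mean $m<\infty$. Then*

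$$Ef_\tau(x)-EV_\tau(A,x)\le\min\Big\{\,b\,g'(0),\ \tfrac73\,m\,g(b/m)\Big\}.$$

*For every $\alpha<1$, the expected discounted utility of $A$ falls short of $f^\alpha(x)$ by at most this amount with $m=1/(1-\alpha)$.*

*Proof.* The function $m\mapsto mg(b/m)$ is concave on $[1,\infty)$, so Jensen's inequality gives the first claim. If $\Pr\{\tau=n\}=(1-\alpha)\alpha^{n-1}$, the expected discounted utility of any $Z$ equals $EV_\tau(Z,x)$. Hence $f^\alpha(x)\le Ef_\tau(x)$, which gives the second claim. ∎

The next theorem drops (3.3). Its hypotheses are those of Theorem 4.3 of MS on $X=[0,b]$.

**THEOREM 6.2.** *Under (3.1), (3.2), and (3.5), there is a sequence $\alpha_k\uparrow1$ along which $A^{\alpha_k}$ converges uniformly. Every such limit $A$ satisfies (1.2) and is gain optimal. If $g'(0)<\infty$, then $R_n(A,x)\le bg'(0)$ for all $n$ and $x$.*

*Proof.* Lemma 4.1(c) and the Arzelà–Ascoli theorem give the sequence and (1.2). For fixed shocks and fixed $t$, the stock in period $t$ under $A^{\alpha_k}$ converges to that under $A$. Hence $V_n^{\alpha_k}(A^{\alpha_k},x)\to V_n(A,x)$.

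If $g'(0)<\infty$, use (6.1) with $a=A^{\alpha_k}$, $\alpha=\alpha_k$, $\varepsilon=0$, and $L=g'(0)$. Let $k\to\infty$ and then $\theta\uparrow1$. This gives $R_n(A,x)\le bg'(0)$, which implies gain optimality.

It remains to prove gain optimality when $g'(0)=\infty$. Call the resource *exhaustible* if, almost surely, $s(y,D)\le y$ for all $y$. In that case total consumption is at most $b$. Then $f_n\le ng(b/n)=o(n)$, and every policy has gain zero. Suppose from now on that the resource is not exhaustible.

*Step 1: limiting marginal values are finite.* By Helly's theorem, pass to a subsequence along which $(f^{\alpha_k})'$ converges on $(0,b]$ to a nonincreasing function $p$ with values in $[0,\infty]$. Suppose $p$ is infinite somewhere, and put $\xi=\sup\{z:p(z)=\infty\}>0$.

Take $L=1$ and $U_k=Nf^{\alpha_k}$. For $0\le u<v\le b$, the increment $U_k(v)-U_k(u)$ tends to infinity if $u<\xi$, and it stays bounded if $u>\xi$.

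If $y>\xi$ or $y=b$, then (5.6) shows that $E[U_k(b)-U_k(\bar s(y,D))]$ is bounded in $k$. Fatou's lemma gives $\bar s(y,D)\ge\xi$ almost surely. Hence $\bar s(\xi,D)\ge\xi$ almost surely, by continuity if $\xi<b$.

Now let $0<y<\xi$. By (5.5), $\bar s(y,D)\ge y$ almost surely. The variables $U_k(\bar s(y,D))-U_k(y)$ are thus nonnegative, and by (5.6) their means are bounded. They tend to infinity on the event $\{\bar s(y,D)>y\}$, so that event is null. By continuity, $\bar s(\cdot,D)$ is almost surely the identity on $[0,\xi]$. Concavity then gives $s(y,D)\le\bar s(y,D)\le y$ for all $y$, so the resource is exhaustible. This contradiction shows that $p$ is finite.

*Step 2: a lower bound for $A$.* The functions $\phi_k=f^{\alpha_k}-f^{\alpha_k}(b)$ are nonpositive and nondecreasing. By Step 1, they converge uniformly on compact subsets of $(0,b]$ to $\phi(x)=-\int_x^bp(z)\,dz$. Put $\phi(0)=\phi(0+)\ge-\infty$. Then $z_k\to z$ in $X$ implies $\limsup_k\alpha_k\phi_k(z_k)\le\phi(z)$.

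Pass to a further subsequence along which the bounded sequence $(1-\alpha_k)f^{\alpha_k}(b)$ converges, say to $\gamma$. The optimality equation reads

$$(1-\alpha_k)f^{\alpha_k}(b)+\phi_k(x)=g(x-A^{\alpha_k}(x))+\alpha_kE\phi_k\big(s(A^{\alpha_k}(x),D)\big).$$

For $x>0$, Fatou's lemma gives

$$\gamma+\phi(x)\le g(x-A(x))+E\phi\big(s(A(x),D)\big).$$

Letting $x\downarrow0$ and applying Fatou's lemma again extends this to $x=0$. Since $\phi\le0$, induction yields $V_n(A,x)\ge n\gamma+\phi(x)$. So $A$ has gain at least $\gamma$ from every $x>0$.

*Step 3: an upper bound for all policies.* No gain exceeds $\gamma^*=\liminf_nf_n(b)/n$. For $L>0$, the utility $g(c)\wedge Lc$ lies between $g-\kappa(L)$ and $g$, and its slope at zero is at most $L$. The part of the theorem already proved, applied to this utility, gives a policy $a$ such that, for the original utility,

$$V_n(a,b)\ge f_n(b)-n\kappa(L)-Lb\qquad\text{for all }n.$$

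Also,

$$(1-\alpha)f^\alpha(b)\ge(1-\alpha)^2\sum_{n\ge1}\alpha^{n-1}V_n(a,b).$$

Since $(1-\alpha)^2\sum_n n\alpha^{n-1}=1$, these inequalities imply $\gamma\ge\gamma^*-\kappa(L)$. Letting $L\to\infty$ gives $\gamma\ge\gamma^*$. Thus $A$ maximizes the gain from every $x>0$.

Finally, let $x=0$. If $s(0,D)=0$ almost surely, every policy earns zero. Otherwise the stock becomes positive at an almost surely finite time. The Markov property, Step 2, and Fatou's lemma then show that the gain of $A$ is at least $\gamma$. ∎

## 7. Limits to Extensions

The first result shows how little room there is to improve (1.3), even with nonstationary or randomized policies. Both technologies in it satisfy (3.2) and (3.3).

**THEOREM 7.1.** *Assume (3.1) and (3.5).*

(a) *For every real $K<bg'(0)$ there is a $\rho>1$ such that, with $s(y,d)=(\rho y)\wedge b$, every policy $Z$ satisfies $\liminf_nR_n(Z,b)>K$.*

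(b) *Let $s(y,d)=y$. If $g$ is strictly concave, the policy (4.1) has $R_n(A,b)=ng(b/n)$ for all $n$. If $g'(0)=\infty$, every policy has $R_n(Z,b)\to\infty$. If $g(c)=c^\beta$ with $0<\beta<1$, every policy has $R_n(Z,b)/[ng(b/n)]\to1$.*

*Proof.* Write $c_t=x_t-y_t$.

(a) Put $c^*=b-b/\rho$ and $\delta_t=b-Ex_{t+1}\in[0,b]$. Since $y_t\ge x_{t+1}/\rho$, we have $x_{t+1}-y_t\le(c^*/b)x_{t+1}$. Starting from $x_1=b$, it follows that

$$E\sum_{t=1}^n(c_t-c^*)\le\delta_n-\frac{c^*}{b}\sum_{t=1}^n\delta_t.$$

The right side has nonpositive upper limit, whether $\sum\delta_t$ converges or diverges. The inequality $g(c)\le g(c^*)+g'(c^*)(c-c^*)$ therefore gives

$$\limsup_n\,[V_n(Z,b)-ng(c^*)]\le0.$$

A planner who knows $n$ can consume $c^*$ for $n-m$ periods and then $b/m$ for $m$ periods. Hence

$$\liminf_nR_n(Z,b)\ge mg(b/m)-mg(c^*).$$

Choose $m$ with $mg(b/m)>K$, and then take $\rho$ close to $1$.

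(b) Here $f_n(x)=ng(x/n)$. If $g$ is strictly concave, then $A_n(x)=x-x/n$. So $A(x)=x$ and $V_n(A,b)=0$.

For an arbitrary policy, $\eta_m=\sum_{t>m}Ec_t$ tends to zero because total consumption is at most $b$. Jensen's inequality gives

$$V_n(Z,b)\le mg(b)+ng(\eta_m/n).$$

Choosing $m$ with $\eta_m\le b/2$ yields $R_n(Z,b)\ge(b/2)g'(b/n)-mg(b)$. This tends to infinity if $g'(0)=\infty$. If $g(c)=c^\beta$, the same display gives $\limsup_nV_n(Z,b)/f_n(b)\le(\eta_m/b)^\beta$ for every $m$. ∎

The two remaining examples have linear utility, $G(x,y)=x-y$. They show that gain optimality in Theorem 4.2 can fail if either concavity of growth or boundedness of the stock is dropped.

### Growth That Is Not Concave

**EXAMPLE 7.1.** Let $b=9$, and let $D$ equal $1/2$ or $3/2$ with equal probabilities. Let $s(\cdot,d)$ be the piecewise linear function through

$$(0,3),\quad(3,3),\quad(4,3+d),\quad(5,9),\quad(9,9).$$

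It is continuous and nondecreasing. *From $x_1=7/2$, no policy of any kind maximizes the gain.*

To see this, let $r_t$ be the stock when nothing is consumed. Then $r_t>3$, and $x_t\le r_t$ under every policy. Let $\psi$ be the probability that $r_t\ge5$ for some $t$. The process $r_t-3$, stopped when it first reaches or exceeds $1$, is a nonnegative martingale. Hence $\psi\le1/2$. On the other hand, a finite run of the shock $3/2$ carries any unharvested stock above $3$ to at least $5$.

Consider the policy that waits $m$ periods and then uses $y=5$ forever if that is feasible, and $y=0$ forever otherwise. Its gain tends to $3+\psi$ as $m\to\infty$.

For an arbitrary policy, partition the sample space into three events.

- On $S$, some $x_t$ is at least $5$. Long-run average consumption is at most $4$, because $s(y,d)-y\le4$.
- On $Q$, there is a period $t$ with $y_t\le3$ and $x_1,\ldots,x_t<5$. The stock equals $3$ thereafter, so long-run average consumption is at most $3$.
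- On the remaining event $O$, we have $3<y_t\le x_t<5$ for all $t$, so consumption is below $2$.

By Fatou's lemma, the gain is at most $3+\Pr(S)-\Pr(O)$. Also, $\Pr(S)\le\psi$. If $\Pr(Q)=0$, then $\Pr(O)\ge1/2$. If $\Pr(Q)>0$, condition on the history at the first period that defines $Q$. The unharvested stock still reaches $5$ with positive probability, so $\Pr(S)<\psi$. In both cases the gain is less than $3+\psi$.

### Unbounded Stocks

**EXAMPLE 7.2.** Let $X=[0,\infty)$, let $D$ equal $0$ or $1$ with equal probabilities, and put

$$s(y,d)=1+d\,[2y+q(y)],\qquad q(y)=y/(1+y).$$

All the hypotheses of Theorem 5.2(a) of MS hold. *From $x_1=1$, no stationary policy maximizes the gain.*

For a stationary policy $a$, define $u_0=1$, $v_k=a(u_k)$, and $u_{k+1}=s(v_k,1)$. The stock returns to $1$ whenever $D=0$, and it equals $u_k$ after a run of $k$ ones. The recursion gives

$$\sum_{k=0}^m2^{-k-1}(u_k-v_k)=\frac12+\sum_{k=0}^{m-1}2^{-k-2}[1+q(v_k)]-2^{-m-1}v_m.$$

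The series on the left therefore converges. Its sum is the limit of expected consumption per period, and so it equals the gain. Thus the gain is at most

$$1+\sum_{k\ge0}2^{-k-2}q(v_k), \tag{7.1}$$

with equality if the $v_k$ are bounded.

Let $v_k^*$ be the sequence obtained from $a(x)=x$, and let $\gamma^*$ be the corresponding value of (7.1). The gains of the policies $a(x)=x\wedge K$ tend to $\gamma^*$ as $K\to\infty$. Every stationary policy has $v_k\le v_k^*$ for all $k$. If it ever consumes, one of these inequalities is strict, so its gain is below $\gamma^*$. If it never consumes, its gain is zero.
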